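# When exhaustive search for string classifiers can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string classifier based on local relatedness accepts every string whose *longest common subsequence (LCSeq)*, or *window-accumulated longest common subsequence (wLCSeq)*, with a fixed string has length at least $k$. Over a fixed alphabet, both measures give the same finite number $C(k)$ of classifiers. We ask whether the best classifier for given positive and negative strings can be found in time $C(k)^{1-\epsilon}$, times a polynomial in the input size. Assuming the Strong Exponential Time Hypothesis, we answer this for every alphabet. It cannot be done for wLCSeq over two or more characters, nor for LCSeq over two or three characters. For LCSeq over four or more characters it can be done, and we give a deterministic algorithm. Even there, time $C(k)^{o(1)}$ is impossible under the Exponential Time Hypothesis.

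## 1 Introduction

Given a set of positive strings and a set of negative strings, optimal pattern discovery looks for the description that best tells them apart [1]. Higa, Inenaga, Bannai and Takeda [2] proposed descriptions based on *relatedness*: a string $p$ accepts $s$ if their similarity reaches a threshold $k$. They proved that finding the best $p$ is NP-hard, and they attacked the problem by a search with pruning. For the two measures based on subsequences, their hardness proof has $k=1$ and an unbounded alphabet.

For data such as DNA, the alphabet is fixed and it is $k$ that varies. There are then only finitely many different classifiers for each $k$, say $C(k)$, and one can try them all. In this paper we ask whether pruning, or any other technique, can do substantially better in the worst case.

The answer depends on both the window and the alphabet size $\sigma$. The table gives the optimal running time, up to factors polynomial in the input size. Its lower bounds assume the Strong Exponential Time Hypothesis.

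| | $\sigma=2,3$ | $\sigma\ge4$ |
|---|---|---|
| wLCSeq | $C(k)^{1\pm o(1)}$ | $C(k)^{1\pm o(1)}$ |
| LCSeq | $C(k)^{1\pm o(1)}$ | between $C(k)^{\Omega(1)}$ and $C(k)^{1-\Omega(1)}$ |

The optimal times for two and three characters are $k^{(1\pm o(1))k}$ and $k^{(1/4\pm o(1))k^2}$. The DNA alphabet is the smallest over which exhaustive search can be beaten.

In previous work, the number $C(k)$ appears, in essence, as the index of Simon's congruence [3]. Karandikar, Kufleitner and Schnoebelen [4] showed that this index is $2^{\Theta(k^{\sigma-1}\log k)}$. Bringmann and Chaudhury [5] obtained the same exponent as the size of deterministic LCSeq sketches. Our exhaustive search rests on the decomposition in [4]. Our lower bounds use the nested strings of [4, 5], which we enforce by required and forbidden subsequences as in [6]. These papers do not consider the search for a classifier.

When all examples have length $k$, the search for an error-free classifier is the consistent supersequence problem, whose NP-hardness was studied in [7–9]. To our knowledge, neither tight bounds in terms of $k$ nor an algorithm beating exhaustive search in the above sense was known.

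## 2 Preliminaries

### 2.1 Notations

We fix an alphabet $\Sigma$ of size $\sigma\ge2$ and put $r=\sigma-1$. Hidden constants may depend on $\sigma$, and logarithms are binary. We write $u\preceq p$, and say that $p$ *contains* $u$, if $u$ is a subsequence of $p$. An *embedding* of $u$ is an increasing sequence of positions of $p$ that spells $u$. We write $p\sim_t p'$ if $p$ and $p'$ contain the same strings of length at most $t$. The total length of the strings in a set $S$ is $\|S\|$.

### 2.2 Relatives and Classifiers

We use the definitions of [2]. Let $lcseq(p,s)$ be the length of a longest common subsequence of $p$ and $s$. Let $wlcseq^d(p,s)$ be the maximum of $lcseq(p,t)$ over the substrings $t$ of $s$ with $|t|\le d$.

**Definition 1.** *Let $\delta$ be $lcseq$ or $wlcseq^d$. A string $s$ is a $k$-relative of $p$ if $\delta(p,s)\ge k$. The set of these strings is the classifier $Re^\delta(p;k)$.*

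We assume $d\ge k$, since otherwise every classifier is empty. The lower bounds hold for every polynomial-time computable choice $d=d(k)$ with $k\le d\le k^{O(1)}$.

*Remark 1.* The subsequences of $p$ of length $k$ determine $Re^\delta(p;k)$. Conversely, a string of length $k$ is a $k$-relative of $p$ exactly when $p$ contains it. Hence the number $C(k)$ of different classifiers does not depend on $\delta$.

### 2.3 Hypotheses

Let $\nu$ denote the number of variables of a formula. The *Exponential Time Hypothesis* (ETH) states that, for some $\epsilon>0$, 3-SAT has no $O(2^{\epsilon\nu})$-time algorithm. The *Strong Exponential Time Hypothesis* (SETH), which implies ETH, states that for every $\epsilon>0$ there is a $q$ such that $q$-SAT has no $O(2^{(1-\epsilon)\nu})$-time algorithm [10].

**Lemma 1 (Sparsification [10, 11]).** *For all $q$ and $\zeta>0$ there is a constant $D$ with the following property. In time $2^{\zeta\nu}\nu^{O(1)}$, any $q$-CNF formula can be written as a disjunction of at most $2^{\zeta\nu}$ $q$-CNF formulas, in each of which every variable occurs in at most $D$ clauses.*

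## 3 The Cost of Finding Best Classifiers

### 3.1 Problem and Results

**Definition 2 (Best classifier under $\delta$ and score function $f$).**

**Input:** Finite sets $S,T\subseteq\Sigma^*$ and a positive integer $k$.

**Output:** A string $p$ maximizing $f(x,y)$, where $x=|S\cap Re^\delta(p;k)|$ and $y=|T\cap Re^\delta(p;k)|$.

The notation $O^*$ hides factors polynomial in $\|S\|+\|T\|+k$. The function $f$ may depend on $|S|$ and $|T|$. Our algorithms need only that it is computable in polynomial time.

A string $p$ is *perfect* if $(x,y)=(|S|,0)$. We call $f$ *discriminating* if its value at $(|S|,0)$ is larger than at every other point, except possibly $(0,|T|)$. Examples are $x-y$, the $\chi^2$ value, and the gains in entropy and in Gini index.

Put
$$H(k)=(k/r)^r\log k .$$
The following proposition is our baseline. It is implicit in the recurrences of [4], and we include a proof in Section 3.5.

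**Proposition 1.** *We have $\log C(k)=(1+o(1))H(k)$. Under either measure, a best classifier can be found in time $O^*(C(k)^{1+o(1)})$.*

Our results are as follows.

**Theorem 1.** *Assume SETH, and let $f$ be discriminating. Let $\delta=wlcseq^d$ and $\sigma\ge2$, or let $\delta=lcseq$ and $\sigma\in\{2,3\}$. For no $\epsilon>0$ can a best classifier be found in time $O^*(C(k)^{1-\epsilon})$.*

**Theorem 2.** *Assume ETH, and let $f$ be discriminating. Under either measure and for every $\sigma\ge2$, a best classifier cannot be found in time $O^*(C(k)^{o(1)})$.*

**Theorem 3.** *Let $\delta=lcseq$ and $\sigma\ge4$. There is an $\epsilon>0$, depending only on $\sigma$, such that a best classifier can be found in deterministic time $O^*(C(k)^{1-\epsilon})$ and polynomial space.*

Both lower bounds already hold for deciding whether a perfect string exists.

### 3.2 Threshold Formulas

To prove Theorem 1 we must store almost $H(k)$ Boolean variables in one classifier. We first pack them into integers.

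A *threshold formula* has variables ranging over $\{0,\dots,M-1\}$. It is a conjunction of clauses. Each clause is a disjunction of literals $X\ge t$ or $X<t$, with $0\le t\le M$, on distinct variables. The *width* is the largest clause size. The *degree* is the largest number of other variables with which one variable shares a clause.

The next lemma adapts the usual grouping of variables in SETH reductions; see, e.g., [12].

**Lemma 2.** *Fix positive integers $q,D,g$. Let $M\ge2g$ and $\beta=\lfloor\log(M/g)\rfloor$. Consider a $q$-CNF formula with $\nu$ variables, each occurring in at most $D$ clauses. In time polynomial in $\nu$ and $M$, we can construct an equisatisfiable threshold formula with $(g+1)\lceil\nu/(g\beta)\rceil$ variables, width at most $q(g+1)$, and degree $O(\log M)$.*

*Proof.* Split the Boolean variables into $\lceil\nu/(g\beta)\rceil$ groups of size at most $g\beta$, and give each group a vector $(X_0,\dots,X_g)$ of new variables. Call a vector in $\{0,\dots,M-1\}^{g+1}$ *full* if its sum is $M-1$. A full vector encodes the assignment formed by the $\beta$ lowest bits of each of $X_1,\dots,X_g$. Every assignment is encoded, since $g(2^\beta-1)\le M-1$.

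For each group and each vector $v$ of sum $M$, add the clause $\bigvee_j(X_j<v_j)$. Together these clauses say that the sum of the group is at most $M-1$.

Next take an original clause, and a choice of full vectors $v$ for the groups it touches that falsifies it. Add the disjunction of the literals $X_j\ge v_j+1$ over these groups and all $j$. Among full vectors, this excludes exactly the given choice. Do this for all clauses and all such choices.

A satisfying assignment gives a solution of the new formula. Conversely, we can raise the entries of any solution until all vectors are full. This preserves both kinds of clauses and yields a satisfying assignment. The degree is at most $(g+1)(1+g\beta Dq)$. $\square$

### 3.3 Storing Values in a Classifier

Fix a width $w$ and constants $0<\theta<1/2$ and $0<\rho<1/r$. Let $k$ be sufficiently large.

We use nonempty sets $A_1,\dots,A_k\subseteq\{1,\dots,L\}$, with $L=O(\log^2k)$, none of which is covered by $w$ or fewer of the others. Following Kautz and Singleton [13], take the graphs of distinct polynomials of degree less than $\lceil\log k\rceil$ over a prime field of size between $w\lceil\log k\rceil$ and $2w\lceil\log k\rceil$. Two graphs share fewer than $\lceil\log k\rceil$ points, which gives the property. Put
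$$M=\lfloor k^{1-2\theta}\rfloor,\quad V=\lfloor k^\theta\rfloor,\quad G=V+2L,\quad R=\lfloor\rho k/G\rfloor,\quad m=RG .$$
Then both $m$ and $RV$ are $(\rho-o(1))k$, and $GM=O(k^{1-\theta})$.

Write $\Sigma=\{a_0,\dots,a_r\}$, with $a=a_0$, $b=a_1$ and $c=a_r$. Thus $c=b$ when $\sigma=2$.

Divide the indices $1,\dots,m$ into $R$ consecutive *segments* of length $G$. Each segment consists, in order, of $L$ *left anchors*, $V$ *slots* and $L$ *right anchors*. The anchors on each side are labelled $1,\dots,L$.

**Definition 3.** *Consider a string over $\{a,b\}$ with exactly $m$ $b$'s, and let $P_j$ be the number of $a$'s before its $j$-th $b$. The string is a row of type $A$ if $P_j=P+4Mj+y_j$ for some integer $P$ and all $j$, where*

- *$y_j\in\{0,\dots,M-1\}$ if $j$ is a slot;*
- *$y_j=0$ if $j$ is an anchor whose label is in $A$;*
- *$y_j=-M$ for the other left anchors, and $y_j=M$ for the other right anchors.*

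For a slot $j$, we call $y_j$ its *value*. The row and its type determine the values, and every choice of values occurs in some row.

A *test* consists of a slot, a label $l$ and a literal. A row of type $A$ *passes* the test if $l\notin A$ or the value of the slot satisfies the literal. The type thus decides which tests a row may ignore.

**Lemma 3.** *Given $\tau$ tests in distinct segments, we can construct a string $Q$ over $\{a,b\}$, ending in $b$, with $m\le|Q|\le m+4GM\tau$, such that a row of any type contains $Q$ if and only if it passes all the tests.*

*Proof.* Each test is equivalent to an inequality $y_{j'}-y_j\ge e$, where $j<j'$ lie in its segment and $|e|\le M$. For the literal $X\ge t$, let $j$ be the left anchor labelled $l$, let $j'$ be the slot, and let $e=t$. For $X<t$, let $j$ be the slot, let $j'$ be the right anchor labelled $l$, and let $e=1-t$. In both cases the inequality always holds if $l\notin A$, and it is the literal if $l\in A$.

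Number the characters of $b^m$ by $1,\dots,m$. For each test, replace the characters strictly between $j$ and $j'$ by $a^{4M(j'-j)+e}$. This gives $Q$, and the length bounds follow.

Two $b$'s of a row whose ranks differ by less than $j'-j$ enclose at most $4M(j'-j-1)+2M$ $a$'s. This is less than $4M(j'-j)+e$. So every embedding of $Q$ sends the $b$'s numbered $j$ and $j'$ to ranks differing by at least $j'-j$.

The $b$'s numbered $1$ and $m$ survive in $Q$, and the row has only $m$ $b$'s. Hence each surviving $b$ must be sent to the rank equal to its number. This is possible exactly when $P_{j'}-P_j\ge4M(j'-j)+e$ for every test. $\square$

A *block of level 1* is a string over $\{a,b\}$ with exactly $m$ $b$'s. For $h\ge2$, a *block of level $h$* is a string $B_1a_hB_2a_h\cdots B_ma_hZ$, where the $B_i$ are blocks of level $h-1$ and $Z\in\{a_0,\dots,a_{h-1}\}^*$. For $r\ge2$, the level-1 blocks in a level-$r$ block have *addresses* $(i,\alpha)$. Here $i$ selects the block of level $r-1$, and $\alpha\in\{1,\dots,m\}^{r-2}$ lists the remaining choices.

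**Definition 4.** *A grid is a block of level $r$ that ends in $ca^z$ for some $z\ge k-m$, and in which the level-1 block at each address $(i,\alpha)$ is a row of type $A_i$. For $r=1$, the latter condition means that the grid itself is a row of type $A_1$.*

A grid has $m^{r-1}RV$ slots in total. It is *padded* if all its blocks end in $a^k$. Every choice of slot values occurs in a padded grid.

If the character $a_h$ occurs in none of the strings $u_i$, $B_i$ and $Z$, then
$$u_1a_h\cdots u_ma_h\preceq B_1a_h\cdots B_ma_hZ\iff u_i\preceq B_i\text{ for all }i. \tag{1}$$
Taking all but one $u_i$ empty turns a question about $B_i$ into a question about the enclosing block, at the cost of $m$ characters. We call this *wrapping*.

**Lemma 4.** *In time polynomial in $k$, we can construct $S_0,T_0\subseteq\Sigma^k$ whose perfect strings are exactly the grids.*

*Proof.* Put $c^ma^{k-m}$ into $S_0$. Put $c^ma^jxa^{k-m-1-j}$ into $T_0$ for every character $x\ne a$ and every $0\le j<k-m$.

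The first string forces at least $k-m$ $a$'s after the $m$-th $c$ of $p$. Any other character after that $c$ would then produce a member of $T_0$. So these conditions hold exactly when $p$ has $m$ $c$'s and ends in $ca^z$ with $z\ge k-m$. For such $p$, and for $u$ ending in $c$ with $m\le|u|\le k$, we have
$$u\preceq p\iff ua^{k-|u|}\preceq p. \tag{2}$$

By wrapping and (2), we can now require or forbid strings inside individual blocks. For $h=r-1,\dots,1$, require $a_h^m$ and forbid $a_h^{m+1}$ in each piece that is to be a block of level $h$.

Finally consider a level-1 block. For each $j'>1$, let $j$ be the last anchor before $j'$. The block is a row of the prescribed type exactly when each difference $P_{j'}-P_j$ lies in a known interval $[e,e']$, where $j'-j\le e\le e'=O(GM)$. To enforce this, require $b^ja^eb^{m-j'+1}$ and forbid $b^ja^{e'+1}b^{m-j'+1}$.

After wrapping, all these strings end in $c$ and have length between $m$ and $rm+o(k)\le k$. Hence (2) applies. $\square$

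### 3.4 Lower Bounds

When $\rho$ is close to $1/r$ and $r\ge2$, a string of length $k$ is too short to examine several rows in the manner of Lemma 3. We get around this by offering one string to $m$ rows at once. Their types make different rows respond to different literals.

**Lemma 5.** *Let $\Phi$ be a threshold formula over $\{0,\dots,M-1\}$ of width at most $w$ and degree $\Delta$, with at most $(1-2\Delta/R)\,m^{r-1}RV$ variables. In each of the following cases we can construct, in time polynomial in $k$ and $|\Phi|$, sets $S,T$ that have a perfect string if and only if $\Phi$ is satisfiable:*

*(a) $\sigma=2$ or $\rho<1/(wr)$, under either measure;*

*(b) $\sigma\ge3$ under $wlcseq^d$, or $\sigma=3$ under $lcseq$.*

*Proof.* Assign the variables to distinct slots of the grid. We require that variables sharing a clause get different segment numbers and, if $r\ge2$, different first address coordinates. This can be done greedily, since each neighbour already placed rules out at most a fraction $1/R+1/m\le2/R$ of the slots.

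Start with the sets $S_0,T_0$ of Lemma 4. A perfect string is then a grid, and so defines an assignment for $\Phi$. We add one string for each clause.

*Case (a).* For each literal of the clause, form a test from its negation, its slot, and a label in the type of its row. Apply Lemma 3 to each of the at most $w$ rows involved. Combine the results by (1), using the empty string for every block that includes none of these rows.

The resulting string $u$ has length at most $wrm+o(k)$, and at most $m+o(k)$ if $\sigma=2$. So $m\le|u|\le k$. A grid contains $u$ exactly when its assignment falsifies the clause. By (2), it suffices to add $ua^{k-|u|}$ to $T$.

*Case (b).* Let $\alpha$ occur in the address of some variable of the clause. Let $I$ be the set of those $i$ for which row $(i,\alpha)$ holds a variable of the clause. Each such row holds exactly one. We form two kinds of tests.

- For each $i\in I$, test the literal of that variable at its slot. Use a label that lies in $A_i$ and in no other $A_{i'}$ with $i'\in I$.
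- For each label outside $\bigcup_{i\in I}A_i$, form a test with that label and the false literal $X\ge M$. Put each of these tests in a segment not yet used, which is possible since $R\ge w+L$.

A row $(i,\alpha)$ with $i\in I$ passes all the tests exactly when its own literal is true. A row $(i,\alpha)$ with $i\notin I$ fails a test of the second kind, because $A_i$ is not covered by the sets indexed by $I$.

Take the string of Lemma 3 and wrap it along $\alpha$ up to level $r-1$. There are $O(\log^2k)$ tests, so its length is $(r-1)m+o(k)\le k-m$. Append $a$'s to obtain a string $u_\alpha$ of length exactly $k-m$. No $c$ occurs in $u_\alpha$.

If some level-$(r-1)$ block of a grid contains $u_\alpha$, then one of the literals belonging to $\alpha$ is true. In a padded grid the converse also holds.

Let $\alpha_1,\dots,\alpha_t$ be the values of $\alpha$ for the clause. Add to $S$ the string
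$$s=c^du_{\alpha_1}c^du_{\alpha_2}\cdots c^du_{\alpha_t}c^d,$$
taking $d=k$ under $lcseq$. A window of length $d$ meets at most one $u_\alpha$. If $\sigma=3$, then $t=1$, so the same is true of the whole string $s$.

A grid $p$ has only $m$ $c$'s. Hence $s$ is a $k$-relative of $p$ exactly when $c^iu_\alpha c^{m-i}\preceq p$ for some $\alpha$ and some $0\le i\le m$. The case $i=m$ is impossible, since $b$ occurs in $u_\alpha$. So $s$ is a $k$-relative exactly when some level-$(r-1)$ block contains some $u_\alpha$.

Therefore every perfect string gives a solution of $\Phi$, and every solution gives a perfect padded grid. $\square$

*Proof of Theorems 1 and 2.* Apply Lemmas 2 and 5 with $w=q(g+1)$. Since $\Delta/R=o(1)$, threshold $k$ accommodates $q$-CNF formulas with bounded occurrences and up to $(\kappa-o(1))H(k)$ variables, where
$$\kappa=(r\rho)^r(1-2\theta)\frac{g}{g+1}.$$
Given $\nu$ variables, take the least sufficient $k$. As $H(k+1)/H(k)\to1$, we have $H(k)\le(1/\kappa+o(1))\nu$. The instance has size polynomial in $\nu$, and $C(k)\le2^{(1/\kappa+o(1))\nu}$ by Proposition 1.

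Choose $s_0\in S_0$ and $t_0\in T_0$, and add the concatenation $s_0t_0$ to $S$. It is a $k$-relative whenever $s_0$ or $t_0$ is. So the perfect strings are unchanged, and the outcome $(0,|T|)$ becomes impossible. For discriminating $f$, a best classifier is now perfect exactly when the formula is satisfiable.

For Theorem 1, suppose that time $O^*(C(k)^{1-\epsilon})$ is achievable with $0<\epsilon<1$. In every case of the theorem, Lemma 5 allows any $\rho<1/r$. Choose $\rho,\theta,g$, independently of $q$, so that $\kappa\ge1-\epsilon/2$. Formulas with bounded occurrences are then decided in time $2^{(1-\epsilon/2+o(1))\nu}$. Lemma 1 with $\zeta=\epsilon/4$ solves $q$-SAT in time $2^{(1-\epsilon/4+o(1))\nu}$ for every $q$. This contradicts SETH.

For Theorem 2, use case (a) with $q=3$, $g=1$, $\theta=1/4$ and $\rho=1/(7r)$. Now $\kappa>0$ depends only on $\sigma$. Time $O^*(C(k)^{\epsilon})$ would solve 3-SAT in time $2^{(\epsilon/\kappa+\zeta+o(1))\nu}$ for every $\zeta>0$. For small $\epsilon$ this contradicts ETH. $\square$

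### 3.5 Exhaustive Search

We list candidates by iterating the arch factorization of Hébrard [14], as in [4]. Put
$$K=k+2r,\qquad \mu=K/r,\qquad N=\mu^r .$$
The *degree* of a node in a tree is its number of children.

**Definition 5.** *A template is an ordered tree with all leaves at depth $r$, in which each node $v$ has an alphabet $\Sigma_v$. The root has alphabet $\Sigma$. Every other node $v$ has the alphabet of its parent with one character $c_v$ removed, called its missing character. We require that*

*(T1) the degrees on each root-to-leaf path sum to at most $K$;*

*(T2) every internal node with a right sibling has degree at least 2.*

An *assignment* gives each leaf an exponent in $\{0,\dots,k\}$, which must be positive if the leaf has a right sibling. A leaf spells its only character repeated that many times. A node $v$ with children $v_0,\dots,v_n$ spells
$$p_v=p_{v_0}c_{v_0}\;p_{v_1}c_{v_1}\cdots p_{v_{n-1}}c_{v_{n-1}}\;p_{v_n}.$$
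The string spelled by the root is an *instance* of the template.

The $n$ substrings $p_{v_i}c_{v_i}$ with $i<n$ are the *arches* of $v$. By (T2) and induction, every character of $\Sigma_v$ occurs in each arch of $v$. Consequently, any $t$ arches over an alphabet $\Gamma$, taken in order, contain every string over $\Gamma$ of length at most $t$.

Let $\pi(\ell)$ be the product of the degrees of the $r$ ancestors of a leaf $\ell$. A uniformly random descent from the root reaches $\ell$ with probability $1/\pi(\ell)$. Together with (T1) and the inequality of arithmetic and geometric means, this gives
$$\sum_\ell 1/\pi(\ell)=1,\qquad \pi(\ell)\le N. \tag{3}$$
So a template has at most $N$ leaves and can be described by $O(N)$ bits. All templates can be listed in time $2^{O(N)}$ and polynomial space.

**Lemma 6 (cf. [4]).** *Every string is $\sim_k$-equivalent to an instance of a template.*

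*Proof.* We first allow unbounded exponents and prove the following by induction on $h$. For $t\ge1$, every string $p$ over an alphabet $\Gamma$ of size $h+1$ is $\sim_t$-equivalent to a string spelled by a tree of depth $h$ that satisfies (T2) and has degree sums at most $t+2h$. The case $h=0$ is trivial.

For $h\ge1$, repeatedly cut off the shortest prefix in which all of $\Gamma$ occurs. This gives $p=p_0c_0\cdots p_{n-1}c_{n-1}p_n$. For $i<n$, the characters of $p_i$ are exactly $\Gamma\setminus\{c_i\}$, and $p_n$ lacks some character $c_n$. If $n>t$, delete everything after the $t$-th arch, which preserves the $\sim_t$-class. So assume $n\le t$.

We claim that any $p_i$ may be replaced by a $\sim_{t-n+1}$-equivalent string. The replacement has the same set of characters, so the arches remain complete. There are $i$ whole arches to the left of $p_i$ and $i'\ge n-1-i$ to its right. Any embedding of a string of length at most $t$ can be changed so that its part in $p_i$ is either empty, or has at least $i$ characters before it and $i'$ after it. That part then has length at most $t-n+1$. The same holds after the replacement, which proves the claim.

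Replace the $p_i$ in turn using the induction hypothesis. The degree sums are at most $(n+1)+(t-n+1)+2(h-1)=t+2h$. For $i<n$, the $i$-th child spells all characters of its alphabet. So it has degree at least 2, or it is a leaf with a positive exponent. This completes the induction.

Finally take $h=r$ and $t=k$, and lower every exponent above $k$ to $k$. This preserves the $\sim_k$-class. $\square$

*Proof of Proposition 1.* By Lemma 6 and Remark 1, it suffices to try all instances of all templates. There are at most $2^{O(N)}(k+1)^N=2^{(1+o(1))H(k)}$ of them. Each has length polynomial in $k$ and can be scored in polynomial time.

For the lower bound on $C(k)$, two grids with different slot values are distinguished by one test. By Lemma 3, (1) and (2), they are distinguished by a string of length $k$. Hence
$$\log C(k)\ge m^{r-1}RV\log M=\big((r\rho)^r(1-2\theta)-o(1)\big)H(k).$$
Let $\rho\to1/r$ and $\theta\to0$. $\square$

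## 4 Beating Exhaustive Search under $lcseq$

Throughout this section $\delta=lcseq$, $r\ge3$, and $k$ is sufficiently large.

Fix a template. A string $s$ *depends* on a leaf $\ell$ if, for some assignment, increasing the exponent of $\ell$ by one changes whether $s$ is a $k$-relative of the instance.

**Lemma 7.** *There is an $\eta>0$, depending only on $\sigma$, with the following property. In any template with more than $(1-\eta)N$ leaves, we can find in polynomial time disjoint sets $\Lambda_1,\Lambda_2$ of at least $\eta N$ leaves each, such that no string depends both on a leaf of $\Lambda_1$ and on a leaf of $\Lambda_2$.*

The idea is as follows. In a template with nearly $N$ leaves, a common subsequence must spend nearly all its $k$ characters to single out a leaf. A string that could single out two leaves far apart on the second level would have characters to spare, and would then be a $k$-relative of every instance.

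*Proof.* Put
$$\lambda=\frac1{2^{r+3}\sigma^2},\qquad \xi=\frac{\lambda}{6r},\qquad E=\xi K=\frac{\lambda\mu}{6},\qquad J=\lceil\lambda\mu\rceil .$$

*Step 1: many leaves are typical.* Call a leaf *typical* if all its $r$ ancestors have degree at least $(1-\xi)\mu$. By (T1), and since $k$ is large, these degrees then lie between $\mu-E+2$ and $\mu+E$. In particular they are at most $2\mu$.

If one ancestor of $\ell$ has degree $x$, then $\pi(\ell)\le x\big((K-x)/(r-1)\big)^{r-1}$. This bound increases with $x$ for $x\le\mu$. So every leaf that is not typical has $\pi(\ell)\le(1-\gamma)N$, where
$$1-\gamma=(1-\xi)\Big(1+\frac{\xi}{r-1}\Big)^{r-1}<1 .$$
Suppose there are $N_1$ typical leaves and $N_2$ others. By (3), $N_1+N_2/(1-\gamma)\le N$, that is, $N_1+N_2\le(1-\gamma)N+\gamma N_1$. We take $\eta\le\gamma/2$, so that $N_1\ge N/2$.

*Step 2: choosing the two sets.* Call the nodes of depth 1 *branches*, and number them $0,\dots,n$. Thus the root has $n$ arches. Call child number $j\ge0$ of branch $i$ the *cell* $(i,j)$. Cells are internal nodes, because $r\ge3$.

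There are characters $c,c'$ such that at least $N/(2\sigma^2)=4\lambda(2\mu)^r$ typical leaves lie in a branch with missing character $c$ and a cell with missing character $c'$. Call these leaves *chosen*. They lie in at most $2\mu$ branches and in at most $2\mu$ cells per branch, with at most $(2\mu)^{r-2}$ of them in a cell.

A cell is *heavy* if it has at least $\lambda(2\mu)^{r-2}$ chosen leaves. A branch is *heavy* if it has at least $3J$ heavy cells. Heavy cells and heavy branches are ancestors of typical leaves, so each has more than $\mu-E$ arches.

The cells that are not heavy hold at most $\lambda(2\mu)^r$ chosen leaves. Since $3J\le4\lambda\mu$, the heavy cells outside heavy branches hold at most $2\lambda(2\mu)^r$. So the heavy branches hold at least $\lambda(2\mu)^r$ chosen leaves, and there are at least $2\lambda\mu$ heavy branches.

Split $\{0,\dots,n-1\}$ into $O(1)$ intervals of at most $E$ indices. One of them, $I=\{i^-,\dots,i^+\}$, has $\Omega(k)$ heavy branches. Sort these branches by the index of their $J$-th heavy cell, and split the sorted list in half.

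- $\Lambda_1$ consists of the chosen leaves in the first $J$ heavy cells of each branch in the first half.
- $\Lambda_2$ consists of the chosen leaves in the heavy cells number $2J+1,\dots,3J$ of each branch in the second half.

The sets are disjoint and have $\Omega(N)$ leaves each, so they have at least $\eta N$ leaves if $\eta$ is small enough. The sorting gives the following property.

**(P)** If a leaf of $\Lambda_1$ lies in cell $(i_1,j_1)$ and a leaf of $\Lambda_2$ lies in cell $(i_2,j_2)$, then there are at least $J$ heavy cells $(i_2,j)$ with $j_1<j<j_2$.

*Step 3: what dependence implies.* Let $s$ depend on a chosen leaf $\ell$ in a cell $(i,j)$ with $i\in I$. Then there are an instance $p$ and a position $e$ in the run of $\ell$ such that $s$ is a $k$-relative of $p$, but not of $p$ with position $e$ deleted.

Fix a common subsequence $\omega$ of $s$ and $p$ of length $k$. Every embedding of $\omega$ in $p$ uses $e$. Choose one that maximizes the sum of the distances of its positions from $e$. It has the following property.

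**(∗)** If a position is unused, then the nearest used position in the direction of $e$ holds a different character.

Indeed, otherwise that used position could be moved to the unused one, increasing the sum.

Let $v$ be an ancestor of $\ell$, and let $F$ be an arch of $v$ that does not include $e$. Then $F$ has a used position. Otherwise the nearest used position in the direction of $e$ lies within $p_v$, so its character occurs in $F$, contrary to (∗).

These arches, taken over all ancestors, are pairwise disjoint. An ancestor of degree $x$ contributes at least $x-2$ of them. So there are at least $(1-\xi)K-2r=k-E$ in all. *Mark* one used position in each. At most $E$ used positions remain unmarked.

Let $u$ be the part of $\omega$ embedded in the string spelled by branch $i$. No $c$ occurs in $u$. We establish three facts.

**(F1)** *In $\omega$, at least $i$ characters precede $u$ and at least $n-1-i$ follow it. Moreover, $|u|\ge k-n-E$.*

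This holds because exactly $i$ marked positions precede the branch and exactly $n-1-i$ follow it.

**(F2)** *The string $u$ has a substring of length $\lceil\mu-E\rceil$ in which $c'$ does not occur, and which is preceded by at least $j$ and at most $j+E$ characters.*

Within the branch, exactly $j$ marked positions precede the cell $(i,j)$. The cell has at least $\mu-E$ marked positions and no $c'$. Take its first $\lceil\mu-E\rceil$ used positions.

**(F3)** *For every heavy cell $(i,j')$ with $j'<j$, the character $c'$ that directly follows the cell is used. Its position in $u$ is greater than $j'$ and at most $\mu+2E$.*

Such a cell has at most one marked position, hence at most $E+1$ used positions. It has more than $\mu-E>E+1$ arches. So one of its arches $F$ is entirely unused.

Consider the first used position after $F$. It is not beyond $e$, so it lies in branch $i$ and does not hold $c$. All characters other than $c$ and $c'$ occur in $F$, so by (∗) it holds $c'$. The first $c'$ after $F$ is the one that directly follows the cell. By (∗) again, this is the used position in question.

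Within the branch, at least $j'$ marked positions precede this position. At most $j'+1+E\le\mu+2E$ used positions come up to and including it. This proves (F3).

*Step 4: no string depends on both sets.* Suppose that $s$ depends on a leaf of $\Lambda_1$ in cell $(i_1,j_1)$ and on a leaf of $\Lambda_2$ in cell $(i_2,j_2)$. Step 3 gives strings $u_1$ and $u_2$, possibly from different instances.

Remove from $s$ its first $i^-$ and its last $n-1-i^+$ characters, which are $n-|I|$ characters in total. Then remove every $c$ from the rest, and call the result $s'$. By (F1), both $u_1$ and $u_2$ are subsequences of $s'$. We claim that
$$|s'|<k-n+|I|. \tag{4}$$

Otherwise, take the two removed ends of $s$, with $k-n+|I|$ characters of $s'$ between them. This is a subsequence of $s$ of length $k$, and every instance contains it. The two ends fit into the arches of the root before and after $I$. The middle fits into the heavy branches in $I$, which together have $\Omega(k^2)$, hence at least $k$, arches over $\Sigma\setminus\{c\}$. So $s$ would depend on no leaf. This proves (4).

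By (4) and (F1), each of $u_1,u_2$ is obtained from $s'$ by deleting at most $|I|+E\le2E$ characters. Thus its $t$-th character occurs in $s'$ at a position between $t$ and $t+2E$. Let $W$ be the set of positions of $s'$ in the interval $(j_1,\;j_1+\mu+4E]$.

By (F2) for $u_1$, at least $\mu-E$ positions of $W$ hold characters other than $c'$. So at most $5E$ positions of $W$ hold $c'$.

By (P) and (F3) for $u_2$, at least $J\ge6E$ positions of $W$ hold $c'$. This is a contradiction. $\square$

*Proof of Theorem 3.* For bounded $k$ we use exhaustive search. Otherwise we go through all templates, which suffices by Lemma 6. If a template has at most $(1-\eta)N$ leaves, we try all its assignments.

For any other template, compute $\Lambda_1$ and $\Lambda_2$ by Lemma 7, and go through the assignments to the leaves outside $\Lambda_1\cup\Lambda_2$. Fix one. For assignments $\alpha_1$ to $\Lambda_1$ and $\alpha_2$ to $\Lambda_2$, let $cnt(\alpha_1,\alpha_2)$ be the pair $(x,y)$ of Definition 2 for the resulting instance.

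By Lemma 7, whether a given string is a $k$-relative is either independent of $\alpha_1$ or independent of $\alpha_2$. Let $\mathbf 1$ denote the assignment of exponent 1 throughout. Summing over the strings of $S$ and $T$ gives
$$cnt(\alpha_1,\alpha_2)=cnt(\alpha_1,\mathbf 1)+cnt(\mathbf 1,\alpha_2)-cnt(\mathbf 1,\mathbf 1).$$

Each of the first two terms takes at most $(|S|+1)(|T|+1)$ values. Enumerate $\alpha_1$ and $\alpha_2$ separately, and keep one assignment for each value obtained. Then evaluate $f$ on all combinations of the stored values, and keep the best instance found so far.

Up to polynomial factors, the time spent on the template is at most
$$(k+1)^{N-|\Lambda_1|-|\Lambda_2|}\Big((k+1)^{|\Lambda_1|}+(k+1)^{|\Lambda_2|}\Big)\le2(k+1)^{(1-\eta)N}.$$
Over all $2^{O(N)}$ templates, the time is $O^*(2^{(1-\eta+o(1))H(k)})$ and the space is polynomial. By Proposition 1, the theorem holds with $\epsilon=\eta/2$. $\square$

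## 5 Discussions

Under SETH, we determined for every fixed alphabet whether exhaustive search for the best $lcseq$ or $wlcseq^d$ classifier can be improved by a constant factor in the exponent. In the cases of Theorem 1, no pruning rule can give such an improvement in the worst case.

The two measures have the same number of classifiers, so the difference between them comes from what one example can express. Under $wlcseq^d$, an example can ask unrelated questions in distant windows. Under $lcseq$, the characters of different questions combine into one common subsequence, which is the reason for (4). The fourth character matters because it makes the cells internal nodes, as (F2) and (F3) require.

The constant $\epsilon$ in Theorem 3 is very small, and we make no claim of practical speed. Theorems 2 and 3 place the optimal exponent of $C(k)$ strictly between 0 and 1 for $lcseq$ with $\sigma\ge4$. Its value remains open, even for DNA. We have not treated the third measure of [2], the longest common substring.
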